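\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Pol}{\mathscr{P}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On the conditioning of polynomial histopolation\\ on segments of equal length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polynomial histopolation a polynomial of degree $d-1$ is recovered from its integrals over $d$ segments. Distinct translates of one segment are unisolvent whatever their length $h$. We ask how long they may be before the problem becomes unstable, if one is free to place them. For segments in $[-1,1]$ with $h\le 1$ and the Chebyshev basis of the first kind, we determine the least Euclidean conditioning up to absolute constants, uniformly in $d$ and $h$. It has order $1+d^2h$ when $dh\le 2\pi$. It grows exponentially, at an explicit rate, when $dh$ is a constant larger than $2\pi$. For fixed $h$ it has order $(d-1)!\,\big(2h/(\pi(2-h))\big)^{d-1}$. Segments centred at Chebyshev nodes attain these orders. For fixed $h$ the same factorial order holds in the monomial basis, where only an exponential lower bound was known. Finally, for the Chebyshev basis and centres and $dh\to2\pi a>0$, exactly $2\lceil a\rceil-2$ singular values are exponentially small, and we compute their rates.
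\end{abstract}

\section{Introduction}

Let $s_1,\ldots,s_d$ be segments in $I=[-1,1]$, and let $b_1,\ldots,b_d$ be a basis of the space $\Pol_{d-1}$ of real polynomials of degree at most $d-1$. To find the polynomial with prescribed integrals over the $s_i$, one solves a linear system with the Vandermonde matrix
\begin{equation}\label{eq:V}
[V_d]_{i,j}:=\int_{s_i}b_j(x)\de x .
\end{equation}
The segments are \emph{unisolvent} if $V_d$ is invertible. The sensitivity of the system is then measured by $\kappa_2(V_d)=\sigma_1(V_d)/\sigma_d(V_d)$, where $\sigma_1\ge\cdots\ge\sigma_d$ are the singular values.

Three unisolvent classes are studied in \cite{BE}: chains (C1), segments of a suitable common arc-length (C2), and segments with a common endpoint (C3). Bruni Bruno and Serra-Capizzano \cite{BS} added the class
\begin{itemize}
\item[(C4)] translates of one segment: $s_i=[\xi_i-h/2,\ \xi_i+h/2]$, with pairwise distinct \emph{centres} $\xi_i$.
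\end{itemize}
They proved that it is unisolvent for every $h>0$ \cite[Proposition 2.9]{BS}. Unisolvence therefore does not depend on the length. The following example suggests that stability does.

\begin{example}\label{ex:sine}
The function $\sin(2\pi x/h)$ has zero integral over every segment of length $h$. A polynomial that approximates it well on $I$ has size about one and nearly vanishing data, wherever the centres are.
\end{example}

This leads to the question we study: \emph{given $d$ and $h$, what is the best conditioning in the class (C4), and where should the segments be placed?}

In the monomial basis, \cite[Theorem 2.5]{BS} gives an exponential lower bound for the conditioning, and \cite[Section 2.3]{BS} applies it to (C4). In the Chebyshev basis of the second kind, the class (C2) with Chebyshev arc-midpoints and arc-radius $a\pi/d$, $0<a<1$, has bounded conditioning \cite[Theorem 3.13]{BS}. Guessab, Nudo and Serra-Capizzano have since treated weighted analogues of this configuration and families with endpoints on a grid of $d+1$ points \cite{GNS1}, as well as the singular value distribution for chains \cite{GNS2}. The equidistributed chain, which lies in (C4) with $h=2/d$, has an exponentially large Lebesgue constant \cite{BE}. For kernel methods, a failure of uniform convergence on segments of fixed length is observed numerically in \cite{BCEK}. We are not aware of any upper bound for the best conditioning in (C4).

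The mechanism of Example \ref{ex:sine} is familiar in other settings. The zeros of the Fourier transform of a box govern periodic boxcar deconvolution \cite{JR}. In spectral methods it is a classical rule that Chebyshev expansions resolve a wave once there are more than $\pi$ modes per wavelength \cite{GO}, and this predicts ill-conditioning for $dh>2\pi$. The rule gives no information in the other direction. Indeed, near $\pm1$ polynomials resolve the wave as soon as $h\gg d^{-2}$. We shall prove that these local resonances cost exactly a factor of order $d^2h$.

\medskip
\noindent\textbf{Outline of the paper and main results.}
We assume throughout that $d\ge2$ and $0<h\le1$. Let $\kappa^*(d,h)$ be the infimum of $\kappa_2(V_d)$ over all collections of class (C4) contained in $I$, in the Chebyshev basis of the first kind.

In Section \ref{sec:average} we invert the moving average on polynomials and deduce a first factorial lower bound. In Section \ref{sec:upper} we bound the conditioning from above when the centres are Chebyshev nodes. In Section \ref{sec:lower} we prove the matching lower bound for arbitrary centres. The outcome is Theorem \ref{thm:main}, a closed formula for the order of $\kappa^*(d,h)$ that is uniform in both parameters. In particular,
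\[
\kappa^*(d,h)\asymp
\begin{cases}
1+d^2h & \text{if } dh\le 2\pi,\\[3pt]
\sqrt d\,\exp\big(d\,(\arccosh a-\sqrt{1-a^{-2}})\big) & \text{if } dh=2\pi a \text{ with } a>1 \text{ fixed},\\[3pt]
(d-1)!\,\Big(\dfrac{2h}{\pi(2-h)}\Big)^{d-1} & \text{if } h \text{ is fixed},
\end{cases}
\]
where the constants depend on $a$ in the second line and on $h$ in the third. Since $dh/2$ is the average number of segments over a point of $I$, the threshold is reached when the segments cover the interval $\pi$ times on average.

Section \ref{sec:further} contains three complements. Theorem \ref{thm:stairs} locates the exponentially small singular values for Chebyshev centres. Theorem \ref{thm:bases} treats the two bases used in \cite{BS}: for fixed $h$ both have the factorial order above, and for the monomial basis there is a different threshold, $dh=2\sqrt2\,\pi$. Proposition \ref{prop:Lebesgue} shows that the threshold $2\pi$ also governs the Lebesgue constant, which does not depend on a basis.

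\section{Ill-conditioning: the inverse of the moving average}\label{sec:average}

We denote the imaginary unit by $\iota$ and set
\[
n:=d-1,\qquad r:=1-\frac h2,\qquad J:=[-r,r],\qquad \omega:=\frac{2\pi}{h},\qquad \nu:=r\omega=\omega-\pi .
\]
Thus $1/2\le r<1$, $\nu\ge\pi$ and $\pi\le \nu h\le 2\pi$. One has $s_i\subset I$ exactly when $\xi_i\in J$, which we assume everywhere except in Proposition \ref{prop:example}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$, and a subscript indicates dependence on a parameter.

The moving average
\[
Af(x):=\frac1h\int_{-h/2}^{h/2}f(x+t)\de t
\]
preserves the leading term of a polynomial, so it is a bijection of $\Pol_n$. If $y$ is the coefficient vector of $p\in\Pol_n$ and $q=Ap$, then
\begin{equation}\label{eq:data}
[V_d\,y]_i=h\,q(\xi_i).
\end{equation}
This reduction to nodal interpolation is the one used in \cite{BS} to prove unisolvence. We write $\|p\|_{\rm co}:=\|y\|_2$. Our lower bounds for centres in $J$ rest on the following observation.

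\begin{lemma}\label{lem:compare}
Let $q_1,q_2\in\Pol_n$ satisfy $|q_1|\le|q_2|$ on $J$, with $q_2\ne0$. For every basis and all distinct centres in $J$,
\[
\kappa_2(V_d)\ge\frac{\|A^{-1}q_1\|_{\rm co}}{\|A^{-1}q_2\|_{\rm co}} .
\]
\end{lemma}

\begin{proof}
Let $y_k$ be the coefficient vector of $A^{-1}q_k$. By \eqref{eq:data}, $\sigma_d\|y_1\|_2\le\|V_dy_1\|_2\le\|V_dy_2\|_2\le\sigma_1\|y_2\|_2$.
\end{proof}

We next recover $p$ from $q$. We shall also need the local Fourier coefficients of $p$, namely the polynomials
\[
F_k(z):=\frac1h\int_{-h/2}^{h/2}p(z+t)\,e^{\iota k\omega t}\de t,\qquad k\ge1 .
\]
The identities below are classical in substance. Formula \eqref{eq:inverse} is an integral representation of the Bernoulli polynomials \cite{Norlund}. The two formulas in \eqref{eq:F} underlie Levin's method \cite{Levin} and numerical steepest descent \cite{HV}.

\begin{lemma}\label{lem:inverse}
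Let $p$ be a polynomial and $q=Ap$. For $z\in\C$ and $k\geq 1$ one has
\begin{gather}
p(z+h/2)-p(z-h/2)=h\,q'(z),\label{eq:step}\\
p(z)=\frac\omega4\int_\R\frac{q(z+\iota y)}{\cosh^2(\omega y/2)}\de y=\sum_{j\ge0}\gamma_j\,q^{(j)}(z),\qquad |\gamma_j|\le2\omega^{-j},\label{eq:inverse}\\
F_k'+\iota k\omega F_k=(-1)^kq',\qquad F_k(z)=(-1)^{k+1}\int_0^\infty \partial_y\big[q(z+\iota y)\big]\,e^{-k\omega y}\de y.\label{eq:F}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating $Ap$ gives \eqref{eq:step}. On polynomials $A$ is the power series $\sinh(hD/2)/(hD/2)$ in the derivative $D$. By Taylor's formula, the integral in \eqref{eq:inverse} acts as $\sum_j\gamma_jD^j$, where, for small real $u$,
\[
\sum_j\gamma_ju^j=\frac\omega4\int_\R\frac{e^{\iota uy}}{\cosh^2(\omega y/2)}\de y=\frac{hu/2}{\sinh(hu/2)} .
\]
It therefore equals $A^{-1}$. Its kernel is at most $\omega e^{-\omega|y|}$, which gives the bound on $\gamma_j$. The differential equation in \eqref{eq:F} follows from an integration by parts and \eqref{eq:step}. It has only one polynomial solution, and another integration by parts shows that the integral in \eqref{eq:F} is that solution.
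\end{proof}

\subsection{A motivating example}

These formulas already show that, for fixed $h$, the monomial conditioning grows faster than any exponential.

\begin{proposition}\label{prop:example}
In the monomial basis, for arbitrary distinct real centres,
\[
\kappa_2(V_d)\ge\frac{(d-1)!}{4\sqrt d}\Big(\frac h\pi\Big)^{d-1}.
\]
\end{proposition}

\begin{proof}
Let $X:=\max\{1,\max_i|\xi_i|\}$, let $q(x)=T_n(x/X)=\sum_jq_jx^j$, and let $p=A^{-1}q$. By \eqref{eq:F}, $F_1(0)=\sum_{j\ge1}q_j\,j!\,(\iota/\omega)^j$. The non-zero terms of this sum have the same argument, because the non-zero coefficients of $T_n$ alternate in sign. Hence
\[
2^{n-1}n!\,(X\omega)^{-n}\le|F_1(0)|\le\max_{|x|\le1/2}|p(x)|\le2\|p\|_{\rm co}.
\]
By \eqref{eq:data}, $\sigma_d\le h\sqrt d/\|p\|_{\rm co}$. The entries of the first column of $V_d$ equal $h$, and the binomial theorem gives $|[V_d]_{i,d}|\ge h|\xi_i|^n$. So $\sigma_1\ge hX^n$, and the claim follows.
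\end{proof}

\subsection{The Chebyshev basis}

Unless stated otherwise, from now on $b_1=1$ and $b_j=\sqrt2\,T_{j-1}$ for $j\ge2$. Omitting the factor $\sqrt2$ changes $\kappa_2$ by at most the same factor. We use the norms
\[
\|f\|^2:=\frac1\pi\int_{-1}^1\frac{|f(x)|^2}{\sqrt{1-x^2}}\de x,\qquad \|f\|_r^2:=\frac1\pi\int_{-r}^r\frac{|f(x)|^2}{\sqrt{r^2-x^2}}\de x,
\]
so that $\|p\|_{\rm co}=\|p\|$. For $q\in\Pol_n$ and $j\ge0$ one has the Bernstein and Markov inequalities
\begin{equation}\label{eq:BM}
\big\|(r^2-x^2)^{j/2}q^{(j)}\big\|_r\le n^j\|q\|_r,\qquad \|q'\|_r\le Cn^2\|q\|_r .
\end{equation}
The first holds because the functions $(1-x^2)^{j/2}T_m^{(j)}$, $m\geq j$, are mutually orthogonal, with squared norms $\|T_m\|^2\prod_{l<j}(m^2-l^2)$. The second follows from $\|T_m'\|=m^{3/2}$ and the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:norm}
For every continuous $f:I\to\C$ one has $\|Af\|_r\le3\|f\|$. In particular, $\|F_1\|_r\le3\|p\|$.
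\end{lemma}

\begin{proof}
On $J$ one has $(r^2-x^2)^{-1/2}\le\sqrt2\,\big((r-x)^{-1/2}+(r+x)^{-1/2}\big)$. Moreover $h^{-1}\int_{\max\{u-h,0\}}^uv^{-1/2}\de v\le2u^{-1/2}$ for $u>0$. Hence, for $|t|<1$,
\[
\frac1h\int_{J\cap[t-h/2,\,t+h/2]}\frac{\de x}{\sqrt{r^2-x^2}}\le\frac{2\sqrt2}{\sqrt{1-t}}+\frac{2\sqrt2}{\sqrt{1+t}}\le\frac{9}{\sqrt{1-t^2}} .
\]
The first claim follows from $|Af|^2\le A|f|^2$ and Fubini's theorem. For the second, take $f(x)=e^{\iota\omega x}p(x)$, for which $Af(x)=e^{\iota\omega x}F_1(x)$.
\end{proof}

\subsection{A bound in the complex plane}

Define
\[
\eta(a):=\max_{t\ge0}\Big(t-\frac{\sinh t}a\Big)=
\begin{cases}0&\text{if }0<a\le1,\\ \arccosh a-\sqrt{1-a^{-2}}&\text{if }a>1,\end{cases}
\]
and put $\Phi(x):=x\,\eta(x/\nu)=\max_{t\geq 0}(xt-\nu\sinh t)$. The effect of Example \ref{ex:sine} will be measured by
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(d,h):=
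\begin{cases}0&\text{if }dh\le2\pi,\\[2pt] \dfrac{e^{\Phi(n)}}{\sqrt{n-\nu}}&\text{if }dh>2\pi.\end{cases}
\end{equation}
Note that $dh>2\pi$ is equivalent to $n-\nu>\pi-1$. The quantity $\Gamma$ enters through the integrals
\[
\mu_j:=\int_0^\infty e^{jt-\nu\sinh t}\de t,
\]
which appear when Lemma \ref{lem:inverse} is combined with
\begin{equation}\label{eq:Timag}
\iota^{-j}\,T_j(\iota\sinh t)=\begin{cases}\cosh jt&\text{if $j$ is even},\\ \sinh jt&\text{if $j$ is odd}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:Laplace}
One has $\sum_{j=0}^n\mu_j^2\le C(1+\Gamma^2)$.
\end{lemma}

\begin{proof}
For $j\le\nu-1$ one has $\mu_j\le1/(\nu-j)$. For $j\le\nu+\pi$ one has $\mu_j\le\int_0^\infty e^{2\pi t-\pi\sinh t}\de t$, because $\nu\ge\pi$. So the indices $j\le\nu+\pi$ contribute at most $C$. This settles the case $dh\le2\pi$, and we now assume $dh>2\pi$.

For $j\ge\nu+1$, the concave function $\phi(t)=jt-\nu\sinh t$ attains its maximum $\Phi(j)$ at $t_j:=\arccosh(j/\nu)$. Put $w_j:=-\phi''(t_j)=\sqrt{j^2-\nu^2}\ge1$. For $t\ge t_j-\frac12\min\{t_j,1\}$ one has $-\phi''(t)=\nu\sinh t\ge cw_j$. Taylor's formula with integral remainder for $|t-t_j|\le1$, and concavity for $|t-t_j|>1$, give
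\[
\Phi(j)-\phi(t)\ge c\,w_j\min\{|t-t_j|^2,|t-t_j|\}\qquad(t\ge0).
\]
Therefore $\mu_j^2\le Ce^{2\Phi(j)}/w_j$.

Let $j_0:=(n+\nu)/2\ge\nu+1$. For $j_0\le x\le n$ one has $\sqrt{x^2-\nu^2}\ge w_n/2$, and so
\[
\Phi'(x)=\arccosh(x/\nu)\ge\frac{\sqrt{x^2-\nu^2}}{x}\ge\frac{w_n}{2n}.
\]
It follows that
\[
\sum_{j_0\le j\le n}\mu_j^2\le\frac{Ce^{2\Phi(n)}}{w_n}\sum_{k\ge0}e^{-kw_n/n}\le\frac{Cn\,e^{2\Phi(n)}}{w_n^2}\le C\,\Gamma^2 .
\]
The sum over $\nu<j<j_0$ is not larger than the left hand side, since it has no more terms and $\mu_j$ increases with $j$.
\end{proof}

\begin{corollary}\label{cor:point}
Let $p\in\Pol_n$ and $q=Ap$. For every $z\in\C$,
\[
|p(z)|\le C\,e^{\omega|z|}\,n\,(1+\Gamma)\,\|q\|_r .
\]
\end{corollary}

\begin{proof}
One has $|T_j(z)|\le|T_j(\iota|z|)|\le e^{j\arcsinh|z|}$. By \eqref{eq:inverse}, the polynomial $p_j:=A^{-1}[T_j(\cdot/r)]$ satisfies
\begin{equation}\label{eq:pj}
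|p_j(z)|\le2\omega\int_0^\infty e^{\,j\arcsinh((|z|+y)/r)-\omega y}\de y .
\end{equation}
Substituting $|z|+y=r\sinh t$, enlarging the range and integrating by parts, we get
\[
|p_j(z)|\le2e^{\omega|z|}\int_0^\infty e^{jt-\nu\sinh t}\,\nu\cosh t\de t=2e^{\omega|z|}(1+j\mu_j).
\]
Now expand $q$ in the polynomials $T_j(\cdot/r)$, and apply the Cauchy--Schwarz inequality and Lemma \ref{lem:Laplace}.
\end{proof}

\section{Well-conditioning: Chebyshev centres}\label{sec:upper}

We call \emph{Chebyshev centres} the points
\[
\xi_i=r\cos\frac{(2i-1)\pi}{2d},\qquad i=1,\ldots,d.
\]
For these, Gauss--Chebyshev quadrature and \eqref{eq:data} give
\begin{equation}\label{eq:Gauss}
\|V_d\,y\|_2=h\sqrt d\;\|Ap\|_r .
\end{equation}
By Lemma \ref{lem:norm} and $A1=1$, it follows that $h\sqrt d\le\sigma_1(V_d)\le3h\sqrt d$. It remains to bound $\|p\|$ in terms of $\|Ap\|_r$.

For small $h$, Corollary \ref{cor:point} is efficient only when $|z|=O(h)$. We carry the information from the middle of $I$ to its endpoints by means of \eqref{eq:step}, the usual recursion for a box filter (see, e.g., \cite{Felz}). To sum the increments we use the large sieve inequality \cite{Gallagher}: if $R$ is a trigonometric polynomial of degree at most $n$ and the points $\theta_k$ are $\delta$-separated modulo $2\pi$, with $0<\delta\le\pi$, then
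\begin{equation}\label{eq:sieve}
\sum_k|R(\theta_k)|^2\le\Big(n+\frac1\delta\Big)\int_0^{2\pi}|R(\theta)|^2\de\theta .
\end{equation}

\begin{lemma}\label{lem:propagate}
Let $p\in\Pol_n$ and $q=Ap$, with $\|q\|_r\le1$. Let $h/2\le x_0<1$, and set $L:=1-x_0$ and $K:=\max_{|x|\le x_0}|p(x)|$. Then
\[
\int_{x_0<|x|<1}\frac{p(x)^2}{\sqrt{1-x^2}}\de x\le C\big(K^2\sqrt L+n^4h^2+n^2L\big).
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $x=1-v$ with $0<v<L$, where the weight is at most $v^{-1/2}$. Put $v_k:=v+kh$, and let $N$ be the first index with $v_N\ge L$. Then $1-v_N\in(x_0-h,x_0]\subset[-x_0,x_0]$, and \eqref{eq:step} gives
\begin{equation}\label{eq:telescope}
|p(1-v)|\le K+h\,|q'(r-v)|+h\sum_{k=1}^{N-1}|q'(r-v_k)| .
\end{equation}
We square each of the three terms and integrate it over $(0,L)$ against $v^{-1/2}$. The first contributes $2K^2\sqrt L$. The second contributes at most $Ch^2\|q'\|_r^2\le Cn^4h^2$, by \eqref{eq:BM}.

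For the third we may assume $N\ge2$. Let $Q(\theta):=q(r\cos\theta)$. For $k<N$ one has $v_k<L\le r$, so $r-v_k=r\cos\theta_k$ with $0<\theta_k<\pi/2$. Since $r^2\sin^2\theta_k=v_k(2r-v_k)$ lies between $v_k/2$ and $2L$,
\begin{equation}\label{eq:angles}
|q'(r-v_k)|\le\sqrt{2/v_k}\;|Q'(\theta_k)|,\qquad \theta_k-\theta_{k-1}\ge h/\sqrt{2L}\qquad(1\le k<N).
\end{equation}
Moreover $\sum_{k=1}^{N-1}h/v_k\le\log(L/v)$ and $\int_0^{2\pi}|Q'|^2\le2\pi n^2$. The Cauchy--Schwarz inequality and \eqref{eq:sieve} yield
\[
\Big(h\sum_{k=1}^{N-1}|q'(r-v_k)|\Big)^2\le2h\log\frac Lv\;\sum_{k=1}^{N-1}|Q'(\theta_k)|^2\le Cn^2\big(nh+\sqrt L\big)\log\frac Lv .
\]
As $\int_0^Lv^{-1/2}\log(L/v)\de v=4\sqrt L$, the third term contributes at most $C(n^3h\sqrt L+n^2L)\le C(n^4h^2+n^2L)$.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $p\in\Pol_n$,
\[
\|p\|\le C\,(1+n^2h+n\Gamma)\,\|Ap\|_r .
\]
Consequently, $\kappa_2(V_d)\le C(1+n^2h+n\Gamma)$ for the Chebyshev centres.
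\end{proposition}

\begin{proof}
Let $q=Ap$, with $\|q\|_r=1$.

Suppose first that $nh\ge1/2$, and take $x_0=h/2$. Corollary \ref{cor:point} gives $K\le Cn(1+\Gamma)$. By Lemma \ref{lem:propagate}, $\|p\|\le C(K+n^2h+n)$. The claim follows since $n\le2n^2h$.

Suppose now that $nh<1/2$, so that $r>3/4$, and take $x_0=\sqrt{r^2-n^2h^2}$. Then $x_0>1/2$ and
\begin{equation}\label{eq:L}
L\le1-x_0^2\le h+n^2h^2 .
\end{equation}
Let $P(\theta):=p(r\cos\theta)$ and $\Theta:=\{\theta\in[0,\pi]:r|\cos\theta|\le x_0\}$, which is an interval of length at least $\pi/3$. For $|x|\le x_0$ one has $\omega\sqrt{r^2-x^2}\ge2\pi n$. Applying the series in \eqref{eq:inverse} to $p$ and to $p'$, and then \eqref{eq:BM}, we find
\[
\|P\|_{L^2(\Theta)}\le C\sum_{j\ge0}\frac{n^j}{(2\pi n)^j}\le C,\qquad
\|P'\|_{L^2(\Theta)}\le C\sum_{j\ge0}\frac{n^{j+1}}{(2\pi n)^j}\le Cn .
\]
The first bound shows that $[-x_0,x_0]$ contributes at most $C$ to $\|p\|^2$. The two bounds together give
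\[
K^2\le\frac1{|\Theta|}\int_\Theta P^2+2\int_\Theta|PP'|\le Cn .
\]
By Lemma \ref{lem:propagate} and \eqref{eq:L}, $\|p\|^2\le C(1+n\sqrt L+n^4h^2+n^2L)\le C(1+n^2h)^2$.

The bound on $\kappa_2(V_d)$ follows from \eqref{eq:Gauss}.
\end{proof}

We shall also apply Proposition \ref{prop:upper} in low degree. If $m\ge1$ and $m^2h\le2$, then $(m+1)h\le2\pi$, so that $\Gamma(m+1,h)=0$. Since constants are fixed by $A$, we obtain
\begin{equation}\label{eq:low}
\|A^{-1}B\|\le C\|B\|_r\qquad\text{for every polynomial $B$ with }(\deg B)^2h\le2 .
\end{equation}

\section{Optimality: arbitrary centres}\label{sec:lower}

The polynomials that make Proposition \ref{prop:upper} sharp may be concentrated on small intervals, and one could hope to gain by placing more centres there. Lemma \ref{lem:compare} excludes this. We apply it with a bump $B$ of low degree, which is controlled by \eqref{eq:low}, and with the product of $B$ and a bounded oscillating polynomial. In this section the centres are arbitrary distinct points of $J$.

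\subsection{The resonance at the endpoints}

We use Jackson's theorem in the following form \cite[Chapter 4]{Cheney}. An even $2\pi$-periodic function with Lipschitz constant $M$ is within $\pi M/(2m+2)$, uniformly, of a cosine polynomial of degree at most $m$.

\begin{proposition}\label{prop:edge}
If $n\le2\nu$, then $\kappa_2(V_d)\ge c\,n^2h$.
\end{proposition}

\begin{proof}
Since $\kappa_2\ge1$, we may assume that $n^2h$ exceeds a large absolute constant. Set
\[
\theta_0:=\frac n{20\nu}\le\frac1{10},\qquad\lambda:=r(1-\cos\theta_0),\qquad N:=\Big\lfloor\frac\lambda{2h}\Big\rfloor,\qquad \ell:=\Big\lfloor\frac1{\theta_0}\Big\rfloor .
\]
Then $\theta_0\asymp nh$, $\lambda\asymp\theta_0^2$ and $N\asymp n^2h$. Both $\ell/n$ and $\ell^2h$ are at most $C/(n^2h)$, so $\ell\le n/2$ and $\ell^2h\le2$.

The function $\theta\mapsto\cos\big(\nu(1-\cos\min\{|\theta|,\theta_0\})\big)$ on $[-\pi,\pi]$ is even, with Lipschitz constant at most $\nu\theta_0=n/20$. As $\pi/20<1/6$, Jackson's theorem provides a polynomial $g$ of degree at most $n/2$ such that
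\[
|g|\le2\ \text{ on }J,\qquad |g(r-v)-\cos\omega v|\le\tfrac16\ \text{ for }0\le v\le\lambda .
\]
Let $B(x):=(\ell+1)^{-1}\sum_{j=0}^\ell T_j(x/r)$. Since $\ell\theta_0\le1$, one has $1/2\le B\le1$ on $[r-\lambda,r]$. Moreover $\|B\|_r^2\le1/(\ell+1)\le\theta_0$, so \eqref{eq:low} gives $\|A^{-1}B\|\le C\lambda^{1/4}$.

Take $q:=gB\in\Pol_n$ and $p:=A^{-1}q$, and put $G(x):=e^{\iota\omega x}\big(F_1(x)+q(x)\big)$. By Lemma \ref{lem:norm}, $\|G\|_r\le6\|p\|$. By \eqref{eq:F}, $G'(x)=\iota\omega e^{\iota\omega x}q(x)$. Hence, for $0\le v\le\lambda/2$,
\begin{align*}
|G(r-v)-G(r-v-Nh)|&\ge\omega\int_v^{v+Nh}q(r-t)\cos\omega t\de t\\
&\ge\omega\int_v^{v+Nh}\Big(\frac{\cos^2\omega t}2-\frac16\Big)\de t=\frac{\pi N}6 .
\end{align*}
Squaring and integrating in $v$, we get $\int_{r-\lambda}^r|G|^2\ge c\lambda N^2$. On this interval the weight of $\|\cdot\|_r$ is at least $c\lambda^{-1/2}$. Therefore $\|p\|\ge cN\lambda^{1/4}$. Lemma \ref{lem:compare} with $q_1=q$ and $q_2=2B$ gives $\kappa_2(V_d)\ge cN$.
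\end{proof}

\subsection{The resonance on the whole interval}

\begin{proposition}\label{prop:global}
If $dh>2\pi$, then $\kappa_2(V_d)\ge c\,n\Gamma-Cn$.
\end{proposition}

\begin{proof}
Write $\alpha:=\arccosh(n/\nu)$ and $w:=\nu\sinh\alpha=\sqrt{n^2-\nu^2}$. Since $\nu\sinh t\le w$ on $[0,\alpha]$, Taylor's formula gives
\begin{equation}\label{eq:below}
nt-\nu\sinh t\ge\Phi(n)-\tfrac12w(\alpha-t)^2\qquad(0\le t\le\alpha).
\end{equation}
If $w\alpha^2<1$, the choice $t=0$ shows that $\Phi(n)\le1/2$. Then $\Gamma\le C$ and there is nothing to prove.

Assume that $w\alpha^2\ge1$, and set
\[
\ell:=\Big\lfloor\frac1{4\alpha}\Big\rfloor,\qquad m:=n-2\ell,\qquad B(x):=\sum_{j=0}^\ell(-1)^jT_{2j}(x/r).
\]
One has $16\ell^2\le w\le n$, so $m\ge n/2$. If $\ell\ge1$, then $\alpha\le1/4$, whence $w\le\nu$ and $(2\ell)^2h\le\nu h/4\le2$. In all cases \eqref{eq:low} applies, and $\|A^{-1}B\|\le C\|B\|_r\le C\sqrt{\ell+1}$.

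Take $q:=T_m(\cdot/r)\,B\in\Pol_n$ and $p:=A^{-1}q$. By \eqref{eq:Timag}, $\iota^{-m}q(\iota r\sinh t)$ is the product of $\sum_{j=0}^\ell\cosh2jt$ with $\cosh mt$ or $\sinh mt$. Its derivative is thus at least $(\ell+1)\,m\sinh mt$ for $t\ge0$. Substituting $y=r\sinh t$ in \eqref{eq:F}, we obtain the first of the inequalities
\begin{equation}\label{eq:F0}
|F_1(0)|\ge\frac{\ell+1}2\,(m\mu_m-1),\qquad \mu_m\ge\frac{e^{\Phi(n)-1}}{\sqrt w}.
\end{equation}
The second follows by restricting the integral $\mu_m$ to $[\alpha-w^{-1/2},\alpha]$, and using \eqref{eq:below} and $2\ell\alpha\le1/2$.

On the other hand, by \eqref{eq:F} the derivative of $e^{\iota\omega x}F_1(x)$ has modulus $|q'(x)|$. Hence $|F_1(0)|\le|F_1(x)|+\int_J|q'|$ for all $x\in J$. By the Cauchy--Schwarz inequality and \eqref{eq:BM}, $\int_J|q'|\le\pi n\|q\|_r\le\pi n\sqrt{\ell+1}$. Taking the norm $\|\cdot\|_r$ in $x$ and using Lemma \ref{lem:norm}, we get
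\[
|F_1(0)|\le3\|p\|+\pi n\sqrt{\ell+1}.
\]
Lemma \ref{lem:compare} with $q_1=q$ and $q_2=B$ now gives
\[
\kappa_2(V_d)\ge\frac{c\,\|p\|}{\sqrt{\ell+1}}\ge c\,n\,e^{\Phi(n)}\sqrt{\frac{\ell+1}w}-Cn .
\]
Finally, $5(\ell+1)\ge1+1/\alpha\ge\coth\alpha=n/w$. Therefore $(\ell+1)/w\ge n/(5w^2)\ge1/(10(n-\nu))$, which proves the claim.
\end{proof}

\subsection{A formula for the optimal conditioning}

The three propositions combine into our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<h\le1$, and let $\Gamma$ be as in \eqref{eq:Gamma}. In the Chebyshev basis of the first kind,
\[
\kappa^*(d,h)\asymp1+d^2h+d\,\Gamma(d,h),
\]
with absolute constants. The Chebyshev centres attain this order.
\end{theorem}

\begin{proof}
Since $n\asymp d$, the upper bound is Proposition \ref{prop:upper}. For the lower bound, recall that $\kappa_2\ge1$.

If $dh\le2\pi$, then $n\le\nu+\pi\le2\nu$ and $\Gamma=0$, so Proposition \ref{prop:edge} suffices. If $dh>2\pi$ and $n\le2\nu$, that proposition gives $n\le n^2h\le C\kappa_2$, and then Proposition \ref{prop:global} gives $n\Gamma\le C\kappa_2$.

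If $n>2\nu$, then $\Gamma\ge e^{n\eta(2)}/\sqrt n$. For $n$ larger than an absolute constant, Proposition \ref{prop:global} therefore gives $\kappa_2\ge cn\Gamma\ge cn^2h$. For the remaining $n$ the quantity $1+d^2h+d\,\Gamma$ is bounded.
\end{proof}

\begin{corollary}\label{cor:regimes}
Let $0<h\le1$.
\begin{itemize}
\item[(i)] If $dh\le2\pi$, then $\kappa^*(d,h)\asymp1+d^2h$.
\item[(ii)] If $d\to\infty$ and $d-2\pi/h\sim\tau\,d^{1/3}(\log d)^{2/3}$ with $\tau>0$, then
\[
\frac{\log\kappa^*(d,h)}{\log d}\longrightarrow\max\Big\{1,\ \frac56+\frac{(2\tau)^{3/2}}3\Big\}.
\]
\item[(iii)] If $dh=2\pi a$ with $a>1$ fixed, then $\kappa^*(d,h)\asymp_a\sqrt d\,e^{d\eta(a)}$.
\item[(iv)] If $h$ is fixed, then $\kappa^*(d,h)\asymp_h(d-1)!\,\Big(\dfrac{2h}{\pi(2-h)}\Big)^{d-1}$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $\Gamma=0$. In (ii), $d^2h\sim2\pi d$, and integrating $\Phi'(x)=\arccosh(x/\nu)$ from $\nu$ to $n$ gives
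\[
\Phi(n)\sim\frac{(2(n-\nu))^{3/2}}{3\sqrt\nu}\sim\frac{(2\tau)^{3/2}}3\log d,
\]
while $\sqrt{n-\nu}=d^{1/6+o(1)}$. In (iii), $n/\nu=a+O_a(1/d)$, so $\Phi(n)=d\eta(a)+O_a(1)$ and $n-\nu\asymp_ad$. In (iv), $\Phi(n)=n\log(2n/\nu)-n+o(1)$. Stirling's formula gives $d\,\Gamma\sim(2\pi)^{-1/2}n!\,(2/\nu)^n$, and $\nu=\pi(2-h)/h$.
\end{proof}

In particular, in this basis the class (C4) admits bounded conditioning exactly when $h=O(d^{-2})$.

\begin{remark}
The parameter $a=dh/(2\pi)$ corresponds to the one in \cite[Section 3]{BS}, since the central segments of class (C2) with arc-radius $a\pi/d$ have length about $2\pi a/d$. At $a=1$ that class loses unisolvence. The class (C4) stays unisolvent and has linear optimal conditioning at $a=1$, but it is exponentially ill-conditioned for every $a>1$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:compare} works for rectangular matrices with more than $d$ centres, and for any non-singular diagonal scaling of the rows. So the lower bound of Theorem \ref{thm:main} cannot be avoided by oversampling with segments of the same length, or by weighting the data.
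\end{remark}

\section{Further consequences: singular values, bases and norms}\label{sec:further}

In this section we use the leading order of Laplace's method. For instance, if $d\to\infty$ and $dh\to2\pi a\in(0,\infty)$, then for fixed $l\ge1$
\begin{equation}\label{eq:rate}
\int_0^\infty e^{nt-l\nu\sinh t}\de t=e^{d(\eta(a/l)+o(1))}.
\end{equation}

\subsection{The small singular values}

When $dh$ stays bounded, the exponential ill-conditioning at the Chebyshev centres is confined to finitely many directions. Two new ones appear each time $dh$ passes a multiple of $2\pi$.

\begin{theorem}\label{thm:stairs}
Consider the Chebyshev basis and centres, and let $d\to\infty$ with $dh\to2\pi a\in(0,\infty)$. For every fixed $k\ge1$,
\[
\lim\frac1d\log\frac{\sigma_1(V_d)}{\sigma_{d-2k+2}(V_d)}=\lim\frac1d\log\frac{\sigma_1(V_d)}{\sigma_{d-2k+1}(V_d)}=\eta\Big(\frac ak\Big).
\]
Hence exactly $2\lceil a\rceil-2$ singular values are exponentially small.
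\end{theorem}

\begin{proof}
By \eqref{eq:Gauss} we may replace $V_d$ with the map $A:(\Pol_n,\|\cdot\|)\to(\Pol_n,\|\cdot\|_r)$, whose largest singular value lies in $[1,3]$.

The conditions $F_1(0)=\cdots=F_{k-1}(0)=0$ define a real subspace of $\Pol_n$ of dimension at least $d-2k+2$. Let $p$ belong to it, with $q=Ap$ and $\|q\|_r=1$. Parseval's identity reads
\[
\frac1h\int_{-h/2}^{h/2}p^2=q(0)^2+2\sum_{l\ge k}|F_l(0)|^2 .
\]
Expanding $q$ in the $T_j(\cdot/r)$ gives $q(0)^2\le2d$ and, by \eqref{eq:F} and \eqref{eq:Timag},
\[
|F_l(0)|\le Cd^{3/2}\int_0^\infty e^{nt-l\nu\sinh t}\de t .
\]
If $l\nu\ge2n$, the integral is at most $2/(l\nu)$. For the boundedly many other $l\ge k$, it is at most $e^{d(\eta(a/k)+o(1))}$ by \eqref{eq:rate}. The Legendre expansion on $[-h/2,h/2]$ shows that $\max_{|x|\le h/2}p^2\le d^2h^{-1}\int_{-h/2}^{h/2}p^2$. Lemma \ref{lem:propagate} with $x_0=h/2$ then gives $\|p\|\le e^{d(\eta(a/k)+o(1))}$. By the Courant--Fischer theorem,
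\[
\sigma_{d-2k+2}(A)\ge e^{-d(\eta(a/k)+o(1))}.
\]
If $k\ge a$, then $\eta(a/k)=0$ and the proof is complete.

Let $k<a$, and let $Y$ be the span of $\cos l\omega x$ and $\sin l\omega x$ for $1\le l\le k$. The operator $A$ annihilates $Y$. By the Riemann--Lebesgue lemma, the Gram matrix of these $2k$ functions for the norm $\|\cdot\|$ tends to half the identity. So, for large $d$, every $f\in Y$ with $\|f\|=1$ satisfies $|f(z)|\le C_ke^{k\omega|\Im z|}$. Let $p$ be the truncation at degree $n$ of the Chebyshev series of $f$. Bernstein's estimate \cite[Theorem 8.2]{Trefethen}, on the ellipse with foci $\pm1$ and minor semi-axis $\sinh t$, gives
\[
\max_I|f-p|\le\varepsilon_d:=\frac{2C_k}{e^t-1}\,e^{k\omega\sinh t-nt}.
\]
For $t=\arccosh(a/k)$ one has $\varepsilon_d=e^{-d(\eta(a/k)+o(1))}$. Moreover $\|p\|\ge1-\varepsilon_d$ and $\|Ap\|_r=\|A(p-f)\|_r\le\varepsilon_d$. The truncations of the elements of $Y$ thus form a space of dimension $2k$, and the Courant--Fischer theorem gives $\sigma_{d-2k+1}(A)\le\varepsilon_d/(1-\varepsilon_d)$. Since $\sigma_{d-2k+2}\le\sigma_{d-2k+1}$, both limits follow.
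\end{proof}

\subsection{The effect of the basis}

Let $\kappa^*_M$ and $\kappa^*_U$ be the analogues of $\kappa^*$ for the monomials $x^{j-1}$ and for the Chebyshev polynomials of the second kind $U_{j-1}$. In the latter basis $\|p\|_{\rm co}^2=\frac2\pi\int_Ip^2\sqrt{1-x^2}\de x$. Since $\|U_{j-1}\|^2=j$, one has $\|p\|/d\le\|p\|_{\rm co}\le\sqrt2\,\|p\|$. So $\kappa^*_U$ and $\kappa^*$ differ by a factor of at most $\sqrt2\,d$, and they have the same threshold and exponential rates. For the monomial basis the threshold moves, while for fixed $h$ the three bases give the same order.

\begin{theorem}\label{thm:bases}
\begin{itemize}
\item[(i)] For fixed $h\in(0,1]$,
\[
\kappa^*_M(d,h)\asymp_h\kappa^*_U(d,h)\asymp_h(d-1)!\,\Big(\frac{2h}{\pi(2-h)}\Big)^{d-1}.
\]
\item[(ii)] If $d\to\infty$ and $dh\to2\pi a\in(0,\infty)$, then
\[
\lim\frac1d\log\kappa^*_M(d,h)=
\begin{cases}\log(1+\sqrt2)&\text{if }a\le\sqrt2,\\ \eta(a)+1/a&\text{if }a>\sqrt2.\end{cases}
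\]
\end{itemize}
\end{theorem}

\begin{proof}
For the upper bounds we use the Chebyshev centres. In both bases $|[V_d]_{i,j}|\le2/j$, so $\sigma_1(V_d)\le C\sqrt d$. In both bases $\|p\|_{\rm co}\le\max_{|z|\le1}|p(z)|$. Hence, by \eqref{eq:Gauss},
\begin{equation}\label{eq:disc}
\kappa_2(V_d)\le\frac Ch\,\max\big\{|p(z)|:\ |z|\le1,\ p\in\Pol_n,\ \|Ap\|_r\le1\big\}.
\end{equation}
For the lower bounds, Lemma \ref{lem:compare} with $q_1=T_n(\cdot/r)$ and $q_2=1$ gives $\kappa_2(V_d)\ge\|p_n\|_{\rm co}$ for all centres, where $p_n=A^{-1}q_1$. Below, $F_1$ is the local Fourier coefficient of $p_n$.

(i) It suffices to consider large $d$. By \eqref{eq:disc} and Corollary \ref{cor:point}, $\kappa_2(V_d)\le C_h\,n\Gamma$. In the other direction, \eqref{eq:F0} holds with $\ell=0$ and $w\sim n$, so in both bases
\[
c\,n\Gamma\le|F_1(0)|\le\frac1h\int_{-1/2}^{1/2}|p_n|\le\frac Ch\,\|p_n\|_{\rm co}.
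\]
The order of $n\Gamma$ was computed in the proof of Corollary \ref{cor:regimes}(iv).

(ii) Let $\zeta:=\max_{y\ge0}\big(\arcsinh(1+y)-y/a\big)$. The maximum is attained at $y=0$ if $a\le\sqrt2$, and at $1+y=\sqrt{a^2-1}$ otherwise. So $\zeta$ is the value in the statement. Expanding $Ap$ in the $T_j(\cdot/r)$, we deduce from \eqref{eq:disc} and \eqref{eq:pj} that
\[
\kappa_2(V_d)\le\frac{C\omega\sqrt d}h\int_0^\infty e^{\,n\arcsinh((1+y)/r)-\omega y}\de y=e^{d(\zeta+o(1))}.
\]
In the other direction, $|\iota r+t|\le1$ for $|t|\le h/2$, so $|F_1(\iota r)|\le\sqrt d\,\|p_n\|_{\rm co}$. By \eqref{eq:F} and \eqref{eq:Timag},
\[
|F_1(\iota r)|\ge\int_{\arcsinh1}^\infty n\sinh(nt)\,e^{-\nu(\sinh t-1)}\de t=e^{d(\zeta+o(1))}.\qedhere
\]
\end{proof}

The rate $\log(1+\sqrt2)$ is the optimal one for real nodal Vandermonde matrices \cite{Beckermann}. Thus, for $dh\to2\pi a\le2\sqrt2\,\pi$, replacing nodes with translated segments does not change the best exponential rate of the monomial basis.

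Long segments alone do not cause factorial growth, as the next example shows.

\begin{example}
Let $x_i=-\cos(i\pi/d)$. For $i=1,\ldots,d$, take $s_i=[-1,x_i]$ if $x_i\ge0$, and $s_i=[x_i,1]$ otherwise. All lengths lie between $1$ and $2$. As in \cite{GNS1}, write $V_d=EW$, where $E$ is a matrix of zeros and ones and $W$ is the matrix of the chain $[x_{i-1},x_i]$. Clearly $\|E\|_2\le d$. Each cell of the chain is a signed sum of at most three of the $s_i$, and each $s_i$ is used at most three times, so $\|E^{-1}\|_2\le3$. In the basis $U_{j-1}$ the conditioning of $W$ is bounded \cite[Theorem 3.13]{BS}. Hence $\kappa_2(V_d)=O(d)$ in that basis.
\end{example}

\subsection{Conditioning with respect to the uniform norm}

For the class (C4), the Lebesgue constant of \cite{BE} is
\[
\Lambda_d=\max\Big\{\max_I|p|:\ p\in\Pol_n,\ |Ap(\xi_i)|\le1\text{ for }i=1,\ldots,d\Big\}.
\]

\begin{proposition}\label{prop:Lebesgue}
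For all distinct centres in $J$ one has $\Lambda_d\ge\max\{1,\ n^2h/2,\ (n\mu_n-1)/2\}$. For the Chebyshev centres,
\[
\Lambda_d\le C\big((1+d^2h)\log d+d\,\Gamma\big).
\]
In particular, the infimum of $\Lambda_d$ over the centres is $O(d\log d)$ for $dh\le2\pi$, and it is $e^{d(\eta(a)+o(1))}$ if $dh\to2\pi a\in(0,\infty)$.
\end{proposition}

\begin{proof}
For the lower bounds, test with $p=1$ and with $p=A^{-1}[T_n(\cdot/r)]$. For the latter, \eqref{eq:step} gives $p(1)-p(1-h)=hn^2/r$. Moreover \eqref{eq:F} and \eqref{eq:Timag} give $\max_I|p|\ge|F_1(0)|\ge(n\mu_n-1)/2$.

For the upper bound, let $q=Ap$ be bounded by $1$ at the Chebyshev centres. Then $\|q\|_r\le1$, and $S:=\max_J|q|\le C\log d$ by the classical bound for Chebyshev nodes \cite[Chapter 15]{Trefethen}. Choose $x_0$ as in the proof of Proposition \ref{prop:upper}. The uniform Markov and Bernstein inequalities give $|q'|\le2n^2S$ on $J$ and $|Q'|\le nS$. By \eqref{eq:telescope} and \eqref{eq:angles},
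\[
\max_I|p|\le K+C\big(n^2h+n\sqrt L\big)S\le K+C(1+n^2h)S .
\]
If $nh\ge1/2$, then $K\le Cn(1+\Gamma)\le C(n^2h+n\Gamma)$. If $nh<1/2$, let $|x|\le x_0$ and write $x+\iota y=r\cos(\theta+\iota t)$. Then $|y|\ge|t|\sqrt{r^2-x^2}\ge nh|t|$, so Bernstein's growth lemma gives $|q(x+\iota y)|\le Se^{n|t|}\le Se^{|y|/h}$. The integral in \eqref{eq:inverse} then yields $K\le3S$. This proves the upper bound, and the exponential rate follows from \eqref{eq:Gamma} and \eqref{eq:rate}.
\end{proof}

For example, $d$ segments of length $2/d$ laid end to end have an exponentially large Lebesgue constant \cite{BE}. The same segments, moved to the Chebyshev centres, have $\Lambda_d=O(d\log d)$ and, in the Chebyshev basis of the first kind, $\kappa_2(V_d)\asymp d$.

\section*{Conclusions and further directions}

We have determined, up to absolute constants, the best conditioning of histopolation on $d$ segments of common length $h\le1$ in $[-1,1]$, in the Chebyshev basis of the first kind. It is the sum of two effects. Periodic functions are resolved near the endpoints once $h\gg d^{-2}$, and this costs a factor $d^2h$. They are resolved on the whole interval once $dh>2\pi$, and this costs the term $d\,\Gamma$, which becomes exponential and eventually factorial. The Chebyshev centres are optimal in order across the whole range.

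Some finer points remain open. We have not computed the asymptotic constants in Theorem \ref{thm:main}. For $dh\le2\pi$, our bounds on the best Lebesgue constant differ by a factor $\log d$, and we know $\kappa^*_U$ only up to a power of $d$. It would also be natural to study translates of a ball in several variables, where the first zero of the Fourier transform of the ball is a candidate for the role played here by $2\pi/h$.

\end{document}
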